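\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{framed}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\len}{\mathit{len}}
\newcommand{\spn}{\mathit{span}}
\newcommand{\SPAN}{\mathit{SPAN}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\dfc}{\mathit{def}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Minimizing Total Busy Time with Fixed Parallelism: An $O(n\log n)$-Time Approximation Scheme and a Nearly Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

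\begin{document}
\maketitle

\begin{abstract}
In the minimum total busy time problem, $n$ jobs with prescribed time intervals are distributed over identical machines that run up to $g$ jobs at once, and every machine is paid for as long as it runs some job. Chen recently gave a $3/2$-approximation for $g=2$ that takes $O(n^2\log n)$ time, and then a polynomial-time approximation scheme for every fixed $g$. We give a deterministic $(1+\eps)$-approximation that uses
\[
O(n\log n)+2^{O(g\,\eps^{-2}\log(1/\eps)\log(g/\eps))}\,n
\]
arithmetic operations and comparisons, which is $O(n\log n)$ for fixed $g$ and $\eps$. Its schedule also obtains a $1-\eps$ fraction of the optimal savings. We then show that the exponent $2$ is best possible for every fixed $g\ge2$, under the assumption that 3SAT with $m$ clauses cannot be decided in time $2^{O(m^{1-\gamma})}$ for any $\gamma>0$: for $c<2$, not even the running time $n^{O(\eps^{-c})}$ can be achieved. Under this assumption, the best ratio attainable in polynomial time is $1+(\log n)^{-1/2+o(1)}$, for $g=2$ and for every larger fixed $g$.

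\medskip
\noindent\textbf{Key words:} Approximation schemes, Interval scheduling, Busy time, Dynamic programming, Conditional lower bounds, Triangle packing
\end{abstract}

\section{Introduction}\label{sec:intro}
In interval scheduling with \textit{bounded parallelism}, the time at which each job runs is part of the input, and only the machines have to be chosen. An instance consists of jobs $\J=\{J_1,\ldots,J_n\}$, where $J_j$ occupies the interval $I_j=[s_j,c_j)$, and of an integer $g$. Any number of machines may be used, but none may run more than $g$ jobs at once. A machine is \textit{busy} while it runs at least one job, and the goal is to minimize the sum of the busy times~\cite{Winkler03,Flammini10}. Giving every job a separate machine costs the total job length $L$. The amount by which a schedule stays below $L$ is its \textit{savings}.

NP-hardness begins at $g=2$~\cite{Winkler03}. For this case, the main theorem of Chen~\cite{Chen26a} gives a $3/2$-approximation that runs in $O(n^2\log n)$ time and obtains half of the optimal savings. A revised version of that paper~\cite{Chen26b} adds a polynomial-time approximation scheme (PTAS) for every fixed $g$. It remains to ask how much time the ratio $1+\eps$ requires. We show that, for fixed $g\ge2$, sorting and $2^{\eps^{-2-o(1)}}$ operations per job are enough. We also show that the exponent $2$ cannot be lowered unless 3SAT has a strongly subexponential algorithm.

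\subsection{Applications}
\textbf{Optical network design.} On a path network, jobs correspond to lightpaths and machines to fibers with $g$ wavelengths. The objective is then the total length of the installed fibers~\cite{Winkler03,KumarRudra05}.

\textbf{Power-aware scheduling and cloud computing.} Busy time measures how long servers have to be powered~\cite{Khandekar15,ChangKM17}. The case $g=2$ arises when every request takes half of a server, which is the temporal bin packing problem of Muir \textit{et al.}~\cite{Muir24}.

\subsection{Related Work}
\textbf{Interval jobs.} For arbitrary $g$, the algorithms of Alicherry and Bhatia~\cite{AlicherryBhatia03} and of Kumar and Rudra~\cite{KumarRudra05} have ratio $2$ (see~\cite{ChangKM17}). Kumar and Rudra also obtained ratios close to $1$ on instances of sufficiently large average load, using the boxing method of Buchsbaum \textit{et al.}~\cite{Buchsbaum04}. If all jobs contain a common time, there is a PTAS~\cite{Khandekar15}, and the case $g=2$ is a matching problem~\cite{Mertzios15}.

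The work closest to ours is that of Chen. The algorithm of~\cite{Chen26a} returns a schedule of cost at most $L-\lambda/2\le\frac32\OPT$, where $\lambda$ is the value of a linear relaxation of the savings due to Muir \textit{et al.}~\cite{Muir24}. The PTAS~\cite[Theorem~3.1]{Chen26b} separates the jobs by length and runs a dynamic program over a hierarchical grid. Before that, it rounds the jobs of each cell so that the number of distinct intervals is bounded by a doubly exponential function of $g/\eps$. Our scheme separates \emph{times} according to the number of busy machines, and it uses grids and rounding only in the analysis.

\textbf{Further variants.} Hwang~\cite{Hwang26} gave an efficient approximation scheme and a conditional lower bound for a different objective, the peak load of interval jobs on a fixed number of machines.

\textbf{Techniques.} Our auxiliary bound for heavily loaded job sets (Lemma~\ref{lem:pack}) is of the same kind as those in~\cite{Buchsbaum04,KumarRudra05}. Filling the slots left by long jobs with short jobs is an idea of Buchsbaum \textit{et al.}\ that also appears in~\cite{Chen26b}, and the two shifted grids that we use are the folklore one-third trick. Marx~\cite{Marx07} derived lower bounds for approximation schemes from nearly linear PCPs, and we follow this approach. Our reduction uses Holyer's torus gadgets for partitions into triangles~\cite{Holyer81} (see Colbourn~\cite{Colbourn84} for tripartite graphs), and it routes constraints through a fixed network, as Polishchuk and Spielman~\cite{PS94} do. To make the resulting graph dense without creating triangles, we adapt the convexity argument of Behrend~\cite{Behrend46} and of Ruzsa and Szemer\'edi~\cite{RS78}, in an approximate form similar to that of Alon, Moitra and Sudakov~\cite{AMS12}.

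\subsection{Our Contributions}
Let $S^*=L-\OPT$ be the optimal savings. Our lower bounds concern deterministic algorithms and rest on the following hypothesis.
\begin{itemize}
\item[(H)] There is no $\gamma>0$ such that 3SAT with $m$ clauses can be decided in time $2^{O(m^{1-\gamma})}$.
\end{itemize}
We do not assume the Exponential Time Hypothesis. It implies (H) by the sparsification lemma~\cite{IPZ01}, but (H) is compatible with a $2^{o(m)}$-time algorithm; see~\cite{SH26} for hypotheses of this weaker kind. We prove the following results.
\begin{itemize}
\item For every $g\ge2$ and $\eps\in(0,1/2]$, the algorithm CORE-LAYERS finds a schedule of cost at most $\OPT+\eps\min\{\OPT,S^*\}$ in time $O(n\log n)+2^{O(g\eps^{-2}\log(1/\eps)\log(g/\eps))}n$ (Theorem~\ref{thm:main}). For $g=2$ and fixed $\eps$, this improves the ratio, the fraction of the optimal savings and the asymptotic running time of~\cite{Chen26a}. It strengthens the PTAS of~\cite{Chen26b} to a scheme whose time is linear in $n$, apart from $O(n\log n)$ operations that depend on neither $g$ nor $\eps$.
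\item Under (H), for every fixed $g\ge2$ and every $c<2$, no $(1+\eps)$-approximation runs in time $n^{O(\eps^{-c})}$. This holds even if every job contains one of two given times (Theorem~\ref{thm:lower}).
\item For every fixed $g\ge2$, the ratio $1+O(\log\log n/\sqrt{\log n})$ is attainable in polynomial time (Corollary~\ref{cor:poly}). Under (H), the ratio $1+(\log n)^{-a}$ is not, for any $a>1/2$ (Corollary~\ref{cor:threshold}).
\end{itemize}
The constants of our scheme are large, and we do not propose it as a practical replacement for the algorithm of~\cite{Chen26a}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and decomposes job sets into covers. Section~\ref{sec:pack} bounds the optimum in terms of length and span. Section~\ref{sec:alg} contains the approximation scheme and Section~\ref{sec:lower} the lower bound; the two can be read independently. Section~\ref{sec:concl} lists open questions.

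\section{Notation and Preliminaries}\label{sec:prelim}
We mostly keep the notation of~\cite{Chen26a}. We identify a job with its half-open interval, although several jobs may have the same interval. Endpoints are rational, logarithms are binary, and $g\ge2$. Running times count arithmetic operations and comparisons; all numbers that our algorithm computes have polynomial bit length.

\begin{defs}
For a job set $\cA$, the \textit{load} $N_{\cA}(t)$ is the number of jobs of $\cA$ that contain $t$, and $\SPAN(\cA)=\{t:N_{\cA}(t)\ge1\}$. We write $\len(\cA)=\int N_{\cA}(t)\,dt$ for the total length of $\cA$ and $\spn(\cA)$ for the measure of $\SPAN(\cA)$. A \textit{track} is a possibly empty set of pairwise disjoint jobs.
\end{defs}

Put $N=N_{\J}$ and $L=\len(\J)$. A schedule assigns the jobs to machines, and it is \textit{valid} if the load of each machine is at most $g$ at all times. If $b(t)$ machines are busy at time $t$, its cost is $\int b(t)\,dt$.

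\begin{framed}
\noindent\textbf{The minimum total busy time problem}\\
\textbf{Input:} A job set $\J$ and an integer $g$.\\
\textbf{Output:} A valid schedule $s$ of $\J$.\\
\textbf{Objective:} Minimize the cost $\cost^s$ of $s$.
\end{framed}

We write $\OPT(\cA)$ for the optimal cost of a job set $\cA$, and $\OPT=\OPT(\J)$. A schedule is \textit{contiguous} if the busy times of every machine form an interval. Splitting machines at their idle periods makes any schedule contiguous and leaves $b(t)$ unchanged. An \textit{elementary segment} is a half-open interval between two consecutive job endpoints; all loads are constant on it. The bracket $[\cdot]$ is $1$ if the enclosed condition holds and $0$ otherwise.

\textbf{Covers.} We use the following standard greedy decomposition several times.

\begin{lem}[Covers]\label{lem:cover}
A set $\cA$ of at most $n$ jobs can be partitioned in $O(n\log n)$ time into sets $\cC_1,\cC_2,\ldots$, its \textit{covers}, such that each $\cC_i$ is the union of two tracks and $\SPAN(\cC_1)\supseteq\SPAN(\cC_2)\supseteq\cdots$. Consequently, the union of $k$ consecutive covers has load at most $2k$ at all times, and it has load at least $k$ whenever a job of a later cover is running.
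\end{lem}
\begin{proof}
To build the next cover from the remaining jobs, set a pointer $p$ to their smallest start time and repeat the following step. If some remaining job contains $p$, move such a job with the largest completion time to the cover, and advance $p$ to that completion time. Otherwise, advance $p$ to the next start time of a remaining job, or stop if there is none. The pointer skips only times at which no remaining job runs, so the spans of the covers are nested.

Number the jobs of one cover in the order of selection, and let $p_r$ be the pointer when the $r$-th job is selected. Then $s_r\le p_r<c_r\le p_{r+1}$. Job $r+2$ completes later than job $r+1$ but was not selected in its place, so $s_{r+2}>p_{r+1}\ge c_r$. Hence the odd-numbered jobs form a track, and so do the even-numbered ones.

We store the remaining jobs in a balanced search tree ordered by start time, with the largest completion time of every subtree. Each step takes $O(\log n)$ time, and each skip is followed by a selection.
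\end{proof}

\begin{lem}\label{lem:sav}
$\int N(t)\,[N(t)\ge3]\,dt\le12\,S^*$.
\end{lem}
\begin{proof}
Take the covers of $\J$, adding an empty one if their number is odd. For every $i$, match the two tracks of $\cC_{2i-1}$ with the two tracks of $\cC_{2i}$ uniformly at random, and give each matched pair a machine. This schedule is valid. Its savings are the integral of the number of machines that run two jobs. If $N(t)\ge3$, the covers that run a job at time $t$ are $\cC_1,\ldots,\cC_r$ with $r\ge N(t)/2$ and $r\ge2$. Each $i\le\lfloor r/2\rfloor$ yields a machine with two jobs at time $t$ with probability at least $1/2$. The expected number of such machines is therefore at least $\lfloor r/2\rfloor/2\ge r/6\ge N(t)/12$.
\end{proof}

\section{A Bound in Terms of Length and Span}\label{sec:pack}
Every schedule of $\cA$ costs at least $\len(\cA)/g$. The next lemma shows that this value is nearly attained if the average load is large. The exponent in our running time depends on the fact that the coefficient of the span is almost linear in $Q$. The algorithm never constructs the schedule described in the proof.

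\begin{lem}\label{lem:pack}
Let $h\ge1$ be an integer and $Q=2^h$. Every job set $\cA$ satisfies
\[
\OPT(\cA)\le\Bigl(1+\frac{12}{Q}\Bigr)\frac{\len(\cA)}{g}+4hQ\,\spn(\cA).
\]
\end{lem}
\begin{proof}
\emph{Step 1: classes and rounding.} For $\sigma\in\{0,1/3\}$ and $i\in\mathbb Z$, let $\Gamma_i^\sigma=2^i(\mathbb Z+(-1)^i\sigma)$. Since $3\sigma$ is an integer, $\Gamma_i^\sigma\subseteq\Gamma_{i-1}^\sigma$. A \textit{cell} of shift $\sigma$ and order $i$ is a half-open interval between consecutive points of $\Gamma_i^\sigma$. It consists of $Q$ cells of the same shift and order $i-h$, its \textit{subcells}.

For a job $J$, let $i$ be the integer with $2^i/6\le\len(J)<2^i/3$. The sets $\Gamma_i^0$ and $\Gamma_i^{1/3}$ are disjoint, and the points of their union are at least $2^i/3$ apart, so $J$ contains at most one of these points. Hence $J$ lies in a cell of order $i$ for at least one shift $\sigma$. Fix such a cell and call it the \textit{home} of $J$. The \textit{class} of $J$ is the pair $(\sigma,\,i\bmod h)$, so there are $2h$ classes. Round $J$ to the union of those subcells of its home that it meets. This adds at most $2\cdot2^i/Q\le12\len(J)/Q$ to its length.

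\emph{Step 2: scheduling one class.} We schedule the rounded jobs of one class home by home, by non-increasing order of the homes. The \textit{waste} $W(t)$ is the total number of unused slots on the machines that are busy at time $t$, where each machine has $g$ slots. We maintain the invariant
\begin{equation}\label{eq:waste}
W(t)\le2gQ\qquad\text{for all }t .
\end{equation}
Let $D$ be the next home and $i$ its order. A job scheduled earlier has either another home of order $i$, or a home of order at least $i+h$. In the first case it is disjoint from $D$. In the second case its rounded endpoints belong to $\Gamma_i^\sigma$, so it contains $D$ or is disjoint from $D$. Thus every machine has constant load on $D$, and $W$ has a constant value $w\le2gQ$ on $D$.

Apply Lemma~\ref{lem:cover} to the rounded jobs with home $D$. The first $\lfloor w/2\rfloor$ covers consist of at most $w$ tracks inside $D$. We put these tracks into the $w$ unused slots, one track per slot. We group the other jobs with home $D$ by their start times, which gives at most $Q$ groups. Each group is sorted by non-increasing completion time and cut into consecutive batches of $g$ jobs, of which the last may be smaller. Each batch gets a new machine. At any time, the running jobs of a group form a prefix of its order, so at most one machine of the group is busy without being full. The new machines therefore contribute at most $(g-1)Q$ to the waste.

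Nothing changes outside $D$. Let $t\in D$. If no new machine is busy at $t$, the waste at $t$ has not increased. Otherwise, by Lemma~\ref{lem:cover}, at least $\lfloor w/2\rfloor$ of the formerly unused slots are occupied at $t$, and
\[
W(t)\le\lceil w/2\rceil+(g-1)Q\le2gQ .
\]
This proves \eqref{eq:waste}.

\emph{Step 3: the cost.} Use separate machines for the $2h$ classes, and let $N'(t)$ be the load of all rounded jobs. By \eqref{eq:waste}, at most $N'(t)/g+4hQ$ machines are busy at time $t$. Now restore the original intervals. The schedule stays valid, the bound still holds, and no machine is busy outside $\SPAN(\cA)$. Integrating over $\SPAN(\cA)$ and using $\int N'(t)\,dt\le(1+12/Q)\len(\cA)$ proves the lemma.
\end{proof}

\section{An $O(n\log n)$-Time Approximation Scheme for Fixed $g$}\label{sec:alg}
The additive term of Lemma~\ref{lem:pack} is negligible at times when an optimal schedule has many busy machines. At the other times we have to imitate the optimal schedule closely. Our algorithm therefore selects a \textit{core} of bounded load and schedules it exactly. For the jobs outside the core it pays a price that mirrors Lemma~\ref{lem:pack}. These jobs are afterwards cut into \textit{layers} of bounded load, and every layer is scheduled exactly as well.

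Given $\eps\in(0,1/2]$, let $Q=2^h$ be the smallest power of two with $Q\ge204/\eps$, and put
\begin{equation}\label{eq:par}
\delta=\frac1Q,\qquad K=4hQ^2,\qquad \alpha=\frac{1+13\delta}{g},\qquad \beta=4hQ=\delta K .
\end{equation}
Let $\J_0$ be the union of the first $gKQ$ covers of $\J$, or $\J$ itself if there are fewer covers.

\begin{defs}
A \textit{partial schedule} is a valid schedule $s$ of a set $\cB\subseteq\J_0$, its \textit{core}, whose load is at most $2gK$ at all times. With $\cR=\J\setminus\cB$, its \textit{value} is
\[
\cost^s+\alpha\,\len(\cR)+\beta\,\spn(\cR).
\]
\end{defs}

\begin{algorithm}[htbp]
\caption{CORE-LAYERS$(\J,g,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A job set $\J$, an integer $g\ge2$ and $\eps\in(0,1/2]$.
\ENSURE A valid schedule of $\J$.
\STATE Compute the parameters \eqref{eq:par}, the covers of $\J$ and the set $\J_0$.
\STATE Compute a partial schedule of minimum value. Let $\cB$ be its core and $\cR=\J\setminus\cB$.
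\STATE Compute the covers of $\cR$, and combine them into layers $\cR_1,\cR_2,\ldots$ of $gK$ consecutive covers each (the last layer may have fewer).
\STATE Compute an optimal schedule of every layer.
\RETURN the schedules of $\cB,\cR_1,\cR_2,\ldots$, on separate sets of machines.
\end{algorithmic}
\end{algorithm}

We show first that the price pays for the layers, then that some partial schedule has value close to $\OPT$, and finally that lines~2 and~4 can be carried out quickly.

\begin{lem}[Layers]\label{lem:layers}
$\sum_i\OPT(\cR_i)\le\alpha\,\len(\cR)+\beta\,\spn(\cR)$.
\end{lem}
\begin{proof}
For $i\ge2$, Lemma~\ref{lem:cover} shows that $\cR_{i-1}$ has load at least $gK$ on $\SPAN(\cR_i)$. Hence $\spn(\cR_i)\le\len(\cR_{i-1})/(gK)$, and $\sum_i\spn(\cR_i)\le\spn(\cR)+\len(\cR)/(gK)$. Applying Lemma~\ref{lem:pack} to every layer gives
\[
\sum_i\OPT(\cR_i)\le(1+12\delta)\frac{\len(\cR)}{g}+\beta\,\spn(\cR)+\frac{\beta}{K}\cdot\frac{\len(\cR)}{g},
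\]
and $\beta/K=\delta$.
\end{proof}

\begin{lem}[Core]\label{lem:core}
Let $b(t)$ be the number of busy machines at time $t$ in a contiguous optimal schedule of $\J$. There is a partial schedule of value at most
\[
\OPT+17\delta\int b(t)\,[b(t)>K]\,dt .
\]
\end{lem}
\begin{proof}
Call a time, or an elementary segment, \textit{light} if $b\le K$ there, and \textit{heavy} otherwise. Call a machine \textit{anchored} if it is busy at some light time, and let $b_0(t)$ be the number of anchored machines that are busy at time $t$.

We claim that $b_0(t)\le2K$ for all $t$. This is clear if $t$ is light. Let $t$ be heavy. The busy interval of an anchored machine that is busy at $t$ contains both $t$ and a light segment. It therefore contains the nearest light segment to the left of $t$ or the nearest one to the right of $t$. At most $K$ machines are busy on each of these two segments, and the claim follows.

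Let $\cB$ be the set of jobs of $\J_0$ that are on anchored machines, and leave them on these machines. By the claim, $\cB$ has load at most $2gK$, so this is a partial schedule. With $\cR=\J\setminus\cB$, its value is at most $\int f(t)\,dt$, where
\[
f(t)=b_0(t)+\alpha N_{\cR}(t)+\beta\,[N_{\cR}(t)\ge1].
\]
If a job outside $\J_0$ runs at time $t$, then $N(t)>gKQ$ by Lemma~\ref{lem:cover}, and hence
\begin{equation}\label{eq:veryheavy}
b(t)>KQ .
\end{equation}

\emph{Light times.} If $t$ is light, every running job is on an anchored machine, and it belongs to $\J_0$ because \eqref{eq:veryheavy} fails. Thus $N_{\cR}(t)=0$ and $f(t)\le b(t)$.

\emph{Heavy times.} Let $t$ be heavy, and omit it from the notation. At most $g(b-b_0)$ jobs run on machines that are not anchored. The jobs of $\cR$ that run on anchored machines lie outside $\J_0$. If there are any, then \eqref{eq:veryheavy} holds, and their number is at most $2gK\le2g\delta b$. So $N_{\cR}\le g(b-b_0+2\delta b)$. Moreover, $\beta=\delta K\le\delta b$. Since $26\delta\le1$,
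\[
f\le b_0+(1+13\delta)(b-b_0+2\delta b)+\delta b\le\bigl(1+16\delta+26\delta^2\bigr)b\le(1+17\delta)\,b .
\]
Integrating over all times proves the lemma.
\end{proof}

Restricting the core to $\J_0$ is what keeps $\eps$ out of the exponent of $n$. At any time, the running jobs of the core are chosen from at most $2gKQ$ candidates, however large $N(t)$ is.

\begin{lem}[Dynamic program]\label{lem:dp}
Lines~2 and~4 of Algorithm~\ref{alg:main} take $O(n\log n)+(gKQ)^{O(gK)}\,n$ time in total.
\end{lem}
\begin{proof}
Let $\kappa=2gK$ and $\omega=2gKQ$. For line~2, sort the $2n$ start and completion events by time, with completions before starts at equal times. A job is \textit{open} between its two events. A \textit{state} after an event is a set of at most $\kappa$ open jobs of $\J_0$, partitioned into blocks of at most $g$ jobs. By the order of simultaneous events, the jobs that are open after any event have a time in common. As $\J_0$ has load at most $\omega$, there are at most $(\omega+1)^\kappa\kappa^\kappa$ states after each event.

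We begin with the empty state. At its completion event, a job is deleted from the state if it is present, and an empty block is discarded. At its start event, a job may be \textit{rejected}, which leaves the state unchanged. If it belongs to $\J_0$ and the state has fewer than $\kappa$ jobs, it may instead form a new block or join a block with fewer than $g$ jobs. Suppose that a state has $j$ blocks, that $r$ open jobs of $\J$ are not in it, and that the next event comes $\ell\ge0$ time units later. Then the state is charged
\[
\ell\,\bigl(j+\alpha r+\beta\,[r\ge1]\bigr).
\]

A sequence of transitions defines a partial schedule, in which every new block opens a machine and $\cR$ is the set of rejected jobs. Its value is the total charge. Conversely, a partial schedule defines a sequence of transitions whose total charge is its value: the blocks are the nonempty sets of open core jobs that share a machine. So line~2 is a shortest path problem in a layered acyclic graph. Each state has at most $\kappa+2$ successors, and the time per event is $(\omega\kappa)^{O(\kappa)}=(gKQ)^{O(gK)}$.

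Every layer $\cR_i$ has load at most $\kappa$. We obtain an optimal schedule of $\cR_i$ from the same program, with $\cR_i$ in place of both $\J$ and $\J_0$ and with rejections forbidden. The layers have at most $2n$ events altogether.
\end{proof}

\begin{thm}\label{thm:main}
For every $g\ge2$ and $\eps\in(0,1/2]$, CORE-LAYERS runs in time
\[
O(n\log n)+2^{O(g\,\eps^{-2}\log(1/\eps)\log(g/\eps))}\,n ,
\]
with absolute constants in both terms, and returns a valid schedule $s$ with
\[
\cost^s\le\OPT+\eps\min\{\OPT,S^*\}.
\]
That is, $s$ costs at most $(1+\eps)\OPT$ and saves at least $(1-\eps)S^*$.
\end{thm}
\begin{proof}
The schedule is valid because it consists of valid schedules on separate machines. By Lemma~\ref{lem:layers}, its cost is at most the value of the partial schedule of line~2. By Lemma~\ref{lem:core}, this value is at most $\OPT+17\delta X$, where $X=\int b(t)\,[b(t)>K]\,dt$. Clearly $X\le\OPT$. Since $b(t)\le N(t)$ and $K\ge2$, Lemma~\ref{lem:sav} gives $X\le12S^*$. Therefore $17\delta X\le204\,\delta\min\{\OPT,S^*\}\le\eps\min\{\OPT,S^*\}$.

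\emph{Running time.} The covers in lines~1 and~3 take $O(n\log n)$ time by Lemma~\ref{lem:cover}. For lines~2 and~4, apply Lemma~\ref{lem:dp} with $Q=O(1/\eps)$ and $K=O(\eps^{-2}\log(1/\eps))$.
\end{proof}

\begin{rem}
For $g=2$, Chen's theorem gives $S^*\ge\lambda/2$, so our schedule costs at most $L-(1-\eps)\lambda/2$. Thus the comparison with the linear relaxation in~\cite{Chen26a} is kept up to the factor $1-\eps$. We do not improve the bound on its integrality gap.
\end{rem}

\begin{coro}\label{cor:poly}
For every fixed $g\ge2$, the ratio $1+O(\log\log n/\sqrt{\log n})$ can be attained in polynomial time. For every fixed $\eps$, the ratio $1+\eps$ can be attained in polynomial time on instances with $g=O(\log n/\log\log n)$.
\end{coro}
\begin{proof}
For the first statement, take $\eps=\min\{1/2,\log\log n/\sqrt{\log n}\}$ for $n\ge4$. In both cases the exponent in Theorem~\ref{thm:main} is $O(\log n)$.
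\end{proof}

\section{A Lower Bound for Every Fixed $g\ge2$}\label{sec:lower}
We encode a formula with $m$ clauses by about $m$ jobs whose endpoints are integers of size about $\sqrt m$. The optimal cost is then at most about $m^{3/2}$, and unsatisfiability will raise it by about $m$. Hence an accuracy of about $m^{-1/2}$ decides the formula. The difficulty is that many jobs must share each endpoint, and this must not create unintended ways of filling a machine.

All graphs in this section are simple and tripartite, with given parts $V_0,V_1,V_2$.

\begin{defs}
An edge between $V_0$ and $V_2$ is \textit{long}, and every other edge is \textit{short}. A \textit{packing} is a set of edge-disjoint triangles, and it is \textit{perfect} if it covers every edge. The \textit{deficiency} $\dfc(G)$ of a graph $G$ is the smallest number of long edges left uncovered by a packing.
\end{defs}

\subsection{From triangle packings to schedules}
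Let $G$ have $k$ vertices and $e$ edges. Number the vertices $1,\ldots,k$ so that $V_0$ comes first, then $V_1$, and then $V_2$. The instance $\J(G)$ has one job $[u,v)$ for every short edge $uv$ and $g-1$ jobs $[u,v)$ for every long edge $uv$, where $u<v$. We call these jobs short and long, respectively. Every job contains the time $|V_0|$ or the time $|V_0|+|V_1|$, and the long jobs contain both.

\begin{lem}\label{lem:sched}
The instance $\J(G)$ satisfies $\OPT\ge L/g+\dfc(G)/g^2$. If $G$ has a perfect packing, then $\OPT=L/g\le ke$.
\end{lem}
\begin{proof}
The $g+1$ jobs of a triangle $t_0<t_1<t_2$ have load exactly $g$ on $[t_0,t_2)$. A perfect packing, with one machine per triangle, thus gives a schedule of cost $L/g$. It has at most $e$ machines, each of cost at most $k$.

For the lower bound, take a contiguous optimal schedule. For the job set $\cA$ of a machine, $g\,\spn(\cA)-\len(\cA)$ is a nonnegative integer, and these integers sum to $g\,\OPT-L$. Call the machine \textit{full} if its integer is $0$. A full machine has load $g$ throughout its busy interval. Hence, at every interior point of this interval, equally many of its jobs start and complete.

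Suppose that a full machine has a long job $[t_0,t_2)$. No job completes in $V_0$ and no job starts in $V_2$. Therefore a start in $V_0$ or a completion in $V_2$ cannot occur at an interior point. It follows that the busy interval is $[t_0,t_2)$, and that every job of the machine that completes in $V_2$ completes at $t_2$. Exactly $g$ of its jobs start at $t_0$, and only $g-1$ copies of $[t_0,t_2)$ exist, so the machine has a job $[t_0,t_1)$ with $t_1\in V_1$. Some job of the machine must start at the interior point $t_1$, and this job is $[t_1,t_2)$. Thus $t_0t_1t_2$ is a triangle of $G$.

Choose one such triangle for every long edge that has a job on a full machine. Different long edges use different machines, and every short edge has only one job, so the chosen triangles form a packing. Hence at least $\dfc(G)$ long jobs are on machines that are not full. All long jobs have a time in common, so there are at least $\dfc(G)/g$ such machines. This gives $g\,\OPT-L\ge\dfc(G)/g$.
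\end{proof}

\subsection{Reducing the number of vertices}
Let $[q]=\{0,\ldots,q-1\}$. The \textit{distance} of two points of $[q]^{2d}$ is the number of coordinates in which they differ.

\begin{defs}
A \textit{$(q,d,B)$-layout} of a graph gives every vertex $v$ a position $(x_v,a_v)\in[q]^d\times[q]^d$ such that the positions of adjacent vertices have distance at most $1$, and at most $B$ vertices have the same position.
\end{defs}

The next lemma merges vertices until their number is roughly the square root of the number of positions. No two edges are merged and no triangle is created.

\begin{lem}[Compression]\label{lem:compress}
Fix $q\ge2$. From a graph $H$ with a $(q,d,B)$-layout, one can compute in polynomial time a graph $G$ with at most $B\,(3q)^d\,(2d)^{O(1)}$ vertices, and a bijection between the edges of $H$ and those of $G$ under which long edges correspond to long edges and triangles correspond exactly to triangles. The constant in the exponent depends only on $q$.
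\end{lem}
\begin{proof}
Let $\rho=24q^2+6$. At most $(2dq)^\rho$ positions are within distance $\rho$ of a given one. We can therefore greedily compute a coloring $\chi$ with at most $B(2dq)^\rho$ colors in which distinct vertices whose positions have distance at most $\rho$ get distinct colors. Give a vertex $v\in V_i$ the \textit{label}
\[
\bigl(i,\ x_v+i\,a_v,\ \|a_v\|^2,\ \chi(v)\bigr),
\]
where the arithmetic is over the integers and the norm is Euclidean. Let $G$ be obtained by identifying vertices with equal labels. It is tripartite, and it has at most $3\cdot(3q)^d\cdot dq^2\cdot B(2dq)^\rho$ vertices. By the choice of $\chi$:
\begin{itemize}
\item[($*$)] two vertices of $H$ are equal if they have the same label and their positions have distance at most $\rho$.
\end{itemize}
An index $r\in\{1,\ldots,d\}$ is \textit{exceptional} for an edge $uv$ if $x_u$ and $x_v$, or $a_u$ and $a_v$, differ at $r$. Every edge has at most one exceptional index.

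\emph{Step 1: no edges are merged.} Let $uv$ and $u'v'$ be edges such that $u,u'\in V_i$ have the same label and $v,v'\in V_j$ have the same label. At every index that is exceptional for neither edge, we have
\[
x_u+i\,a_u=x_{u'}+i\,a_{u'}\qquad\text{and}\qquad x_u+j\,a_u=x_{u'}+j\,a_{u'} .
\]
Since $i\ne j$, the positions of all four vertices agree at this index. Their distances are therefore at most $4$, and ($*$) gives $u=u'$ and $v=v'$.

\emph{Step 2: no triangles are created.} A triangle of $G$ is the image of three edges $e_{01},e_{12},e_{02}$ of $H$, where $e_{ij}$ joins $V_i$ to $V_j$. Delete from all vectors the at most three indices that are exceptional for these edges. Both ends of $e_{ij}$ then have the same shortened position $(x_{ij},a_{ij})$. The equalities between the labels give
\begin{equation}\label{eq:three}
x_{01}=x_{02},\qquad x_{01}+a_{01}=x_{12}+a_{12},\qquad x_{12}+2a_{12}=x_{02}+2a_{02},
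\end{equation}
and hence $a_{01}+a_{12}=2a_{02}$. Deleting three indices lowers a squared norm by an amount between $0$ and $3q^2$. The labels contain the squared norms, so each of $\|a_{01}\|^2$ and $\|a_{12}\|^2$ is at most $\|a_{02}\|^2+3q^2$. By the parallelogram law,
\[
\|a_{01}-a_{12}\|^2=2\|a_{01}\|^2+2\|a_{12}\|^2-4\|a_{02}\|^2\le12q^2 .
\]
Thus the integer vectors $a_{01}$ and $a_{12}$ differ at no more than $12q^2$ indices. At every other remaining index, the three vectors $a_{ij}$ agree, and by \eqref{eq:three} so do the three vectors $x_{ij}$. The positions of the six ends therefore have pairwise distance at most $2(12q^2+3)=\rho$. By ($*$), ends with equal labels coincide, so $e_{01},e_{12},e_{02}$ form a triangle of $H$. Conversely, the image of a triangle of $H$ is a triangle, because vertices of different parts are never identified.
\end{proof}

\subsection{Hard graphs with a layout}
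We use two known results.
\begin{itemize}
\item[(F1)] \textit{Nearly linear PCPs} (Dinur~\cite{Dinur07}, building on~\cite{BS08}, followed by the linear-size degree reduction of~\cite{PY91}). There are a rational constant $\eta>0$, an integer $\Delta\ge3$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $m\ge2$ clauses to a 3-CNF formula $\psi$ with $M=O(m(\log m)^{O(1)})$ clauses, in which every variable occurs in at most $\Delta$ clauses. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least $\eta M$ clauses of $\psi$.
\item[(F2)] \textit{Permutation routing} (Bene\v{s}~\cite{Benes65}, Waksman~\cite{Waksman68}). For every permutation $\pi$ of $\{0,1\}^r$, one can compute in time polynomial in $2^r$ a walk with $2r$ steps from each point $p$ to $\pi(p)$, such that every step changes at most one bit and no two walks are at the same point after the same number of steps.
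\end{itemize}

\begin{lem}\label{lem:hard}
Fix a power of two $q\ge2$, and let $\varphi$ and $M$ be as in (F1). One can compute in polynomial time a graph $H$ with $O(M\log M)$ edges and no isolated vertices, together with a $(q,d,O(\log M))$-layout for which $q^{2d}=O(M)$, such that the following holds. If $\varphi$ is satisfiable, then $H$ has a perfect packing. Otherwise, $\dfc(H)\ge\eta'M$, where $\eta'=\eta/(3\Delta(\Delta+1))$.
\end{lem}
\begin{proof}
\emph{Step 1: local constraints.} Let $d$ be the smallest integer with $q^{2d}\ge3M$. Binary expansion identifies $[q]^{2d}$ with $\{0,1\}^r$, where $r=2d\log q=O(\log M)$, and changing one bit changes one coordinate. Place the at most $3M$ variables of $\psi$ at distinct positions, and likewise its clauses. By K\H{o}nig's edge coloring theorem, the incidences between variables and clauses split into $\Delta$ matchings. Extend each matching to a permutation of the positions and apply (F2). Every occurrence of a variable $v$ in a clause $C$ now has a walk $p_0,\ldots,p_{2r}$ from the position of $v$ to that of $C$. For this occurrence and $1\le i\le2r$, place at $p_i$ a new variable $v_i$ and the constraint $v_i=v_{i-1}$, where $v_0=v$. Replace $v$ by $v_{2r}$ in $C$.

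The resulting system $\Psi$ of clauses and equalities has $O(M\log M)$ variables and constraints, of which $O(\log M)$ are at any one position. Every constraint has at most three variables, all at distance at most $1$ from it, and every variable is in at most $\Delta$ constraints. If $\varphi$ is satisfiable, so is $\Psi$. If the original variables violate a clause of $\psi$, then the modified clause or one of the equalities created for it is violated. So if $\varphi$ is unsatisfiable, every assignment violates at least $\eta M$ constraints of $\Psi$.

\emph{Step 2: exact cover.} Create an \textit{element} for every variable $v$ of $\Psi$, for every constraint $C$, and for every triple $(v,C,z)$ with $v\in C$ and $z\in\{0,1\}$. For every variable $v$ and value $z$, and for every constraint $C$ and assignment $f$ of its variables that satisfies it, create the sets
\[
S(v,z)=\{v\}\cup\{(v,C,z):C\ni v\},\qquad S(C,f)=\{C\}\cup\{(v,C,1-f(v)):v\in C\}.
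\]
Every set has at most $\Delta+1$ elements, and every element is in some set. The sets that agree with a satisfying assignment of $\Psi$ cover every element exactly once.

Conversely, let $\mathcal F$ be any family of these sets, and call an element \textit{good} if $\mathcal F$ covers it exactly once. Give a good variable $v$ the value $z$ with $S(v,z)\in\mathcal F$, and give the other variables arbitrary values. Suppose that a constraint $C$, its variables and all triples $(v,C,z)$ are good, and let $S(C,f)\in\mathcal F$. For $v\in C$, this set covers $(v,C,1-f(v))$, so $S(v,1-f(v))\notin\mathcal F$ and $v$ has the value $f(v)$. Hence $C$ is satisfied. Each element is involved in this condition for at most $\Delta$ constraints. So if $\varphi$ is unsatisfiable, then for every $\mathcal F$ at least $\eta M/\Delta$ elements are not good.

\emph{Step 3: the gadget of a set.} Let $\ell=6(\Delta+1)$. Start from the graph on $\mathbb Z_\ell^2$ in which two vertices are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$, and put $(i,j)$ into the part with index $(i-j)\bmod3$. Its triangles are the \textit{up triangles} and the \textit{down triangles}
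\[
U(i,j)=\{(i,j),(i+1,j),(i,j+1)\},\qquad D(i,j)=\{(i+1,j),(i,j+1),(i+1,j+1)\},
\]
and every edge lies in exactly one triangle of each kind. To obtain the gadget of a set $S$, assign distinct numbers $i\in\{0,6,\ldots,6\Delta\}$ to the elements of $S$, and for each assigned $i$ delete the three edges of $D(i,0)$. This destroys $D(i,0)$, $U(i,0)$, $U(i+1,0)$ and $U(i,1)$. The six remaining edges of these three up triangles form the induced cycle
\[
(i,0),\ (i+1,0),\ (i+2,0),\ (i+1,1),\ (i,2),\ (i,1),
\]
whose vertices are in the parts $0,1,2,0,1,2$. We call it the \textit{port} of the element. Different ports are disjoint, and no edge joins them. Vertices and edges that belong to no port are \textit{private}.

In the gadget, every edge lies in exactly one down triangle. Every private edge also lies in exactly one up triangle, and no port edge does. Thus the down triangles partition all edges, and the up triangles partition the private edges.

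We claim that these are the only two packings of the gadget that cover all private edges. In such a packing, exactly one of any two triangles with a common edge is used. It therefore suffices to show that the triangles are connected through common edges. For fixed $i$, the triangles $U(i,0),D(i,0),U(i,1),D(i,1),\ldots$ form a cyclic sequence in which neighbours share an edge. The destroyed ones, if any, are consecutive in it, so the others remain connected. The sequences for $i$ and $i+1$ are linked by $D(i,3)$ and $U(i+1,3)$. This proves the claim.

\emph{Step 4: the graph $H$.} Take disjoint gadgets for all sets, and identify all ports of the same element, vertex by vertex in the order listed above. This respects the parts. Every edge of $H$ between two port vertices is a port edge. Hence every triangle of $H$ has a private vertex. Its other two vertices are in the gadget of that vertex, and so is the edge between them, because a gadget contains each of its ports completely. Thus every triangle of $H$ belongs to exactly one gadget.

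If $\varphi$ is satisfiable, take an exact cover. Use the down triangles in the gadgets of its sets and the up triangles in all other gadgets. This is a perfect packing.

Let $\varphi$ be unsatisfiable, and consider a packing that leaves $u$ edges uncovered. Call a set \textit{damaged} if its gadget has an uncovered private edge. Let $\mathcal F$ consist of the undamaged sets in whose gadgets the down triangles are used. By Step~3, an element is good for $\mathcal F$ if its port edges are covered and it belongs to no damaged set. Hence at most $(\Delta+1)u$ elements are not good, and Step~2 gives $u\ge\eta M/(\Delta(\Delta+1))$. The edges of $H$ are partitioned into up triangles and ports, so there are equally many edges between each two parts. The same is true of the covered edges. Therefore exactly $u/3$ long edges are uncovered, and $\dfc(H)\ge\eta'M$.

\emph{The layout.} At the position of a variable $v$, put the private vertices of the gadgets of the sets $S(v,z)$, the port of $v$, and the ports of the triples $(v,C,z)$. At the position of a constraint $C$, put the private vertices of the gadgets of the sets $S(C,f)$ and the port of $C$. By Step~1, adjacent vertices have distance at most $1$. Every variable and every constraint accounts for $O(1)$ vertices and edges, which gives the stated bounds.
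\end{proof}

\subsection{The lower bound}
\begin{thm}\label{thm:lower}
Fix $g\ge2$ and $0<c<2$. Suppose that an algorithm, given an instance with $n\ge2$ jobs and a rational $\eps\in(0,1/2]$, returns a valid schedule of cost at most $(1+\eps)\OPT$ in time $n^{O(\eps^{-c})}$. Then (H) is false. This holds even if the algorithm works only for instances with endpoints in $\{1,\ldots,2n\}$ in which every job contains one of two given times. In particular, (H) excludes the running time $2^{O(\eps^{-c})}n^{O(1)}$.
\end{thm}
\begin{proof}
Choose a power of two $q\ge2$ so large that $\theta=\frac12+\frac{\log3}{2\log q}$ satisfies $c\,\theta<1$. Given a 3-CNF formula $\varphi$ with $m$ clauses, apply Lemma~\ref{lem:hard} and then Lemma~\ref{lem:compress}. Since $(3q)^d=(q^{2d})^\theta$ and $d=O(\log M)$, the resulting graph $G$ has $k=O(M^\theta(\log M)^{O(1)})$ vertices and $e=O(M\log M)$ edges. Its packings correspond exactly to those of $H$. The instance $\J(G)$ has $n$ jobs with $e\le n\le ge$. As $G$ has no isolated vertices, $k\le2n$, so the instance has the required form.

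Run the algorithm on $\J(G)$ with
\[
\eps=\min\Bigl\{\frac12,\ \frac{\eta'M}{2g^2ke}\Bigr\}.
\]
If $\varphi$ is satisfiable, then $\OPT=L/g\le ke$ by Lemma~\ref{lem:sched}, and the returned schedule costs at most $L/g+\eta'M/(2g^2)$. Otherwise, by the same lemma, every valid schedule costs at least $L/g+\eta'M/g^2$. The cost of the returned schedule thus decides $\varphi$.

We have $1/\eps=O(k\log M)=O(m^\theta(\log m)^{O(1)})$ and $\log n=O(\log m)$. Hence the total time is $2^{O(m^{c\theta}(\log m)^{O(1)})}$, which is $2^{O(m^{1-\gamma})}$ for $\gamma=(1-c\theta)/2>0$.
\end{proof}

\begin{rem}
For $g=2$, the two times in Theorem~\ref{thm:lower} cannot be replaced by one, since such instances can be solved exactly in polynomial time~\cite{Mertzios15}.
\end{rem}

\begin{coro}\label{cor:threshold}
Assume (H), and fix $g\ge2$ and $a>1/2$. No polynomial-time algorithm has approximation ratio $1+(\log n)^{-a}$.
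\end{coro}
\begin{proof}
Suppose that such an algorithm exists. Given an instance as in Theorem~\ref{thm:lower} and $\eps$, run it on $2^{\lceil\eps^{-1/a}\rceil}$ translated copies of the instance with disjoint spans. Its ratio on this input is at most $1+\eps$. Costs add up over the copies, so the cheapest copy is scheduled at cost at most $(1+\eps)\OPT$. The time is $2^{O(\eps^{-1/a})}n^{O(1)}$, which contradicts Theorem~\ref{thm:lower} with $c=1/a$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
For fixed $g\ge2$, both the busy time and the savings can be approximated with relative error $\eps$ in time $O(n\log n)+2^{O(\eps^{-2}\log^2(1/\eps))}n$, and under (H) the power of $1/\eps$ in the exponent is optimal. Three questions are not settled here. First, our lower bound does not show whether the logarithmic factors are needed, or whether $g$ and $\eps^{-2}$ must appear as a product. Second, Chen~\cite{Chen26b} conjectures that the integrality gap of the bound $L-\lambda$ for $g=2$ is exactly $4/3$; our analysis compares with the optimum directly and leaves this conjecture open. Third, it would be useful to have an algorithm for $g=2$ with ratio below $3/2$ whose constants are small enough for use in practice.

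\end{document}
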